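\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathrm{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{\bf\Large Expected extremes and excess zeros:\\
an elementary proof of a limit theorem for zero-inflation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ba\'{\i}llo, Berrendero and C\'arcamo test for zero-inflation by comparing
the expected maxima of two fitted distributions, and show that their statistic
is asymptotically normal for Poisson data. We give a short proof of this
theorem. By Cauchy's mean value theorem, the statistic is exactly the excess
proportion of zeros in the sample times a positive factor that converges to a
constant. The one-dimensional central limit theorem then suffices. No
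likelihood asymptotics, information matrix or derivatives of Bessel functions
are needed. We also correct two signs in the printed formula for the variance.
\end{abstract}

\noindent{\small\textit{Keywords:} Zero-inflated Poisson distribution;
expected extremes; score test; asymptotic normality; mean value theorem.}

\section{Introduction}

Counts with more zeros than a Poisson law can explain are often described by
the \emph{zero-inflated Poisson} (ZIP) model. Parametrized by its mean
$\theta>0$ and its proportion $p$ of structural zeros, a ZIP variable $Y$
satisfies
\begin{equation}\label{zip}
\Pr(Y=j)=(1-p)\,e^{-\lambda}\frac{\lambda^j}{j!},\quad j\ge1,
\qquad\text{where }\lambda=\frac{\theta}{1-p},
\end{equation}
and the remaining mass lies at zero. The Poisson hypothesis is
$\mathrm{H}_0:p=0$.

The classical way to test $\mathrm{H}_0$ is to compare the observed number of
zeros with the number that the Poisson model predicts; see Cochran (1954), Rao
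and Chakravarti (1956) and El-Shaarawi (1985). The score test of van den Broek
(1995) is of this type, and Di Noia \emph{et al.} (2021) make the same
comparison for other families of count distributions.

Ba\'{\i}llo, Berrendero and C\'arcamo (2008), hereafter BBC, were led by the
convex order to a different statistic. Their discrepancy $\Delta_{2:2}$ compares
the expected maximum of two observations under the fitted ZIP and Poisson laws.
Their Theorem~1 states that it is asymptotically normal under $\mathrm{H}_0$,
with an explicit variance. Their proof, the only one we know of, starts from
the asymptotic theory of maximum likelihood for two parameters, applied at the
endpoint $p=0$ of the range $[0,1)$. It requires the inverse of the Fisher
information matrix, whose calculation is left to the reader. The bivariate
delta method is then applied to a quoted expression for the expected maximum
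in terms of Bessel functions.

The idea of this note is that the limit law of the estimate of $p$ is not
needed. Up to powers of the sample mean, $\Delta_{2:2}$ and the excess of zeros
are increments of two functions of one variable \emph{over the same interval}.
Their quotient is therefore given by a quotient of derivatives, which turns out
to be a quotient of two simple probabilities. The ingredients are classical and
are credited where they occur. Our contribution is this reduction
(Proposition~\ref{prop:identity}), which we have not seen elsewhere.

Section~\ref{sec:min} introduces the two functions. Section~\ref{sec:test}
states the reduction and the limit theorem, and explains why the variance
printed in BBC has to be corrected. The appendix contains the proofs, which use
no result of BBC.

\section{The expected minimum of two Poisson variables}\label{sec:min}

Let $X$ and $X'$ be independent Poisson variables with mean $\lambda>0$, and
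put $m(\lambda):=\E\min(X,X')$. The two functions are
\[
g(\lambda):=\frac{m(\lambda)}{\lambda^2}
\qquad\text{and}\qquad
h(\lambda):=\frac{1-e^{-\lambda}}{\lambda},
\]
and the two probabilities, both positive, are
\[
a(\lambda):=\Pr(|X-X'|\ge2)
\qquad\text{and}\qquad
b(\lambda):=\Pr(X\ge2)=1-e^{-\lambda}-\lambda e^{-\lambda}.
\]

\begin{proposition}\label{prop:derivatives}
For all $\lambda>0$, we have $g'(\lambda)=-a(\lambda)/\lambda^2$ and
$h'(\lambda)=-b(\lambda)/\lambda^2$.
\end{proposition}

In particular, $h$ decreases strictly from $h(0+)=1$ to $h(\infty)=0$, so it has
a continuous inverse on $(0,1)$.

To express $a$ in the notation of BBC, recall that the modified Bessel
functions are defined by
$I_j(2\lambda)=\sum_{i\ge0}\lambda^{2i+j}/(i!\,(i+j)!)$. Summing over the values
of $X$ gives $\Pr(X'-X=j)=e^{-2\lambda}I_j(2\lambda)$ for $j\ge0$, as in Irwin
(1937). Comparing coefficients gives
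$I_1(2\lambda)=\lambda[I_0(2\lambda)-I_2(2\lambda)]$. Thus $a$ is the continuous
function
\begin{equation}\label{bessel}
\begin{split}
a(\lambda)&=1-e^{-2\lambda}\left[I_0(2\lambda)+2I_1(2\lambda)\right]\\
&=1-e^{-2\lambda}\left[(1+\lambda)I_0(2\lambda)+I_1(2\lambda)
-\lambda I_2(2\lambda)\right].
\end{split}
\end{equation}

\section{The test for structural zeros}\label{sec:test}

\subsection{The discrepancy and the excess of zeros}

Let $Y_1,\dots,Y_n$ be a sample of counts, $n_0$ of which are zero. As in BBC,
the ZIP parameters are estimated by the likelihood equations
\[
\hat\theta=\bar Y,\qquad
1-\hat p=\frac{1-n_0/n}{1-\exp(-\hat\theta/(1-\hat p))}.
\]
With $\hat\lambda:=\hat\theta/(1-\hat p)$, the second equation reads
\begin{equation}\label{mle}
h(\hat\lambda)=\frac{1-n_0/n}{\hat\theta}.
\end{equation}
If some $Y_i\ge2$, the right-hand side lies in $(0,1)$, so there is exactly one
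solution $\hat\lambda>0$. Under $\mathrm{H}_0$ this is almost surely the case
for all large $n$, and the statistics may be defined arbitrarily otherwise.

The estimate $\hat p$ can be negative, as in the zero-modified model of Dietz
and B\"ohning (2000). For either sign, (\ref{zip}) with parameters
$(\hat\theta,\hat p)$ is a probability distribution, with mean $\hat\theta$ and
mass $n_0/n$ at zero. Writing $Y_{2:2}$ for the maximum of two independent
observations, we define the discrepancy of BBC and the \emph{excess of zeros} by
\[
\Delta_{2:2}:=\E_{\hat\theta,\hat p}(Y_{2:2})-\E_{\hat\theta,0}(Y_{2:2})
\qquad\text{and}\qquad
T_n:=\frac{n_0}{n}-e^{-\hat\theta}.
\]

\begin{proposition}\label{prop:identity}
For every sample with some $Y_i\ge2$, there is a point $\xi_n$ in the closed
interval with endpoints $\hat\theta$ and $\hat\lambda$ such that
\begin{equation}\label{identity}
\Delta_{2:2}=\hat\theta\,\frac{a(\xi_n)}{b(\xi_n)}\,T_n .
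\end{equation}
\end{proposition}

There are only countably many samples of size $n$, so any choice of $\xi_n$ as a
function of the sample is measurable.

\subsection{The asymptotic distribution}

The following is Theorem~1 of BBC, with the correction discussed in
Subsection~\ref{sec:signs}.

\begin{theorem}\label{thm}
Let $Y_1,Y_2,\dots$ be independent Poisson variables with mean $\theta>0$. Then
\[
\sqrt n\,\frac{\Delta_{2:2}}{\sigma(\hat\theta)}\longrightarrow_d N(0,1),
\qquad n\to\infty,
\]
where, with $a$ as in {\rm(\ref{bessel})},
\begin{equation}\label{sigma}
\sigma^2(\theta):=\frac{\theta^2a(\theta)^2}{e^\theta-1-\theta}.
\end{equation}
\end{theorem}

Hence, rejecting $\mathrm{H}_0$ when this statistic exceeds the standard normal
$(1-\alpha)$-quantile gives a test of asymptotic level $\alpha$. The proof also
shows that, under $\mathrm{H}_0$, the statistic is the signed square root of van
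den Broek's score statistic times a factor that tends to one almost surely; see
(\ref{score}) below.

It matters that $\hat p$ is not truncated at zero. The quantities $\hat p$,
$T_n$ and $\Delta_{2:2}$ all have the sign of $\hat\lambda-\hat\theta$, so using
$\max(\hat p,0)$ would replace the statistic and its normal limit by their
positive parts. For $\alpha<1/2$ the test would be unchanged.

\subsection{The printed form of the variance}\label{sec:signs}

Formula (9) of BBC (we refer throughout to the arXiv version) has, in place of
$a(\theta)$,
\[
\tilde a(\theta):=1-e^{-2\theta}\left[(1+\theta)I_0(2\theta)-I_1(2\theta)
+\theta I_2(2\theta)\right],
\]
in which the signs of $I_1$ and $I_2$ are opposite to those in (\ref{bessel}).
This is only a slip in their final simplification: the first line of the last
display in their proof agrees with (\ref{sigma}).

The correction is nevertheless necessary. By Theorem~\ref{thm}, the statistic
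with the printed normalization has a normal limit of variance
$a(\theta)^2/\tilde a(\theta)^2$ whenever $\tilde a(\theta)\ne0$. The power
series give $a(\theta)=\theta^2+O(\theta^3)$ and
$\tilde a(\theta)=2\theta+O(\theta^2)$, so this variance tends to $0$ with
$\theta$. At $\theta=1$ it is about $0.27$.

\section{Appendix: Proofs}

\subsection*{Proof of Proposition \ref{prop:derivatives}}

The formula for $h'$ is the quotient rule. For $g'$, put
$u_j:=\Pr(X'\ge X+j)$. The derivative of
$\Pr(X>j)=1-e^{-\lambda}\sum_{i\le j}\lambda^i/i!$ is $\Pr(X=j)$. Since
$m(\lambda)=\sum_{j\ge0}\Pr(X>j)^2$, we get
\[
m'(\lambda)=2\sum_{j\ge0}\Pr(X=j)\Pr(X'>j)=2u_1 .
\]
Termwise differentiation is valid because the $j$-th summand is at most $L^j/j!$
for $\lambda\le L$. Next, symmetry and the identity
$j\Pr(X=j)=\lambda\Pr(X=j-1)$, familiar from Chen (1975), give
\[
m(\lambda)=\E\big(X\mathbf 1_{\{X\le X'\}}\big)
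+\E\big(X\mathbf 1_{\{X<X'\}}\big)=\lambda(u_1+u_2).
\]
(This is a form of the mean difference formula of Ramasubban (1958).) Therefore
$\lambda^2g'(\lambda)=m'(\lambda)-2m(\lambda)/\lambda=-2u_2=-a(\lambda)$. \qed

\subsection*{Proof of Proposition \ref{prop:identity}}

The maximum and the minimum of two numbers add up to their sum, and the two
fitted laws have the same mean. So $\Delta_{2:2}$ is the expected minimum under
the fitted Poisson law minus that under the fitted ZIP law. By (\ref{zip}), the
tail probabilities $\Pr(Y>j)$, $j\ge0$, of the latter are
$\hat\theta/\hat\lambda$ times those of a Poisson law with mean $\hat\lambda$.
Its expected minimum, the sum of their squares, is thus
$\hat\theta^2g(\hat\lambda)$. This and (\ref{mle}) give
\[
\Delta_{2:2}=\hat\theta^{2}\,\big[g(\hat\theta)-g(\hat\lambda)\big]
\qquad\text{and}\qquad
T_n=\hat\theta\,\big[h(\hat\theta)-h(\hat\lambda)\big].
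\]
If $\hat\lambda=\hat\theta$, both vanish and we take $\xi_n=\hat\theta$.
Otherwise, (\ref{identity}) is Cauchy's mean value theorem, since $g'/h'=a/b$ by
Proposition~\ref{prop:derivatives}. \qed

\subsection*{Proof of Theorem \ref{thm}}

Put $r:=a/b$ and $v(\theta):=(e^{-\theta}b(\theta))^{1/2}$. These functions are
continuous and positive, and $\sigma(\theta)=\theta\,r(\theta)\,v(\theta)$
because $e^\theta-1-\theta=e^\theta b(\theta)$. Almost surely for large $n$,
Proposition~\ref{prop:identity} gives
\begin{equation}\label{score}
\sqrt n\,\frac{\Delta_{2:2}}{\sigma(\hat\theta)}
=\frac{r(\xi_n)}{r(\hat\theta)}\cdot\frac{\sqrt n\,T_n}{v(\hat\theta)} .
\end{equation}
By the strong law of large numbers and (\ref{mle}), $\hat\theta\to\theta$ and
$h(\hat\lambda)\to h(\theta)$ almost surely. Hence $\hat\lambda\to\theta$, so
$\xi_n\to\theta$, and the first factor in (\ref{score}) tends to one.

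The second factor is the signed root of the score statistic, and we treat it by
the usual linearization (see, e.g., the proof of Proposition~3.1 in Di Noia
\emph{et al.} (2021)). Taylor's formula for $e^{-x}$ at $\theta$ gives
\[
T_n=\frac1n\sum_{i=1}^nW_i-R_n,\qquad
W_i:=\mathbf 1_{\{Y_i=0\}}-e^{-\theta}+e^{-\theta}(Y_i-\theta),
\]
with $0\le R_n\le(\bar Y-\theta)^2/2$. Thus
$\E|\sqrt n\,R_n|\le\theta/(2\sqrt n)\to0$. The $W_i$ are independent,
identically distributed and centered. Since
$\Cov(\mathbf 1_{\{Y_i=0\}},Y_i)=-\theta e^{-\theta}$,
\[
\Var(W_i)=e^{-\theta}(1-e^{-\theta})+\theta e^{-2\theta}-2\theta e^{-2\theta}
=v(\theta)^2 .
\]
By the central limit theorem and Slutsky's lemma, the second factor in
(\ref{score}), and hence the product, converges in distribution to $N(0,1)$.
\qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}

\item Ba\'{\i}llo, A., Berrendero, J.R. and C\'arcamo, J. (2008). Tests for
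zero-inflation and overdispersion. arXiv:0809.4205.

\item Chen, L.H.Y. (1975). Poisson approximation for dependent trials.
\emph{Ann. Probab.} 3, 534--545.

\item Cochran, W.G. (1954). Some methods for strengthening the common $\chi^2$
tests. \emph{Biometrics} 10, 417--451.

\item Dietz, E. and B\"ohning, D. (2000). On estimation of the Poisson parameter
in zero-modified Poisson models. \emph{Comput. Statist. Data Anal.} 34,
441--459.

\item Di Noia, A., Barabesi, L., Marcheselli, M., Pisani, C. and Pratelli, L.
(2021). Goodness-of-fit test for count distributions with finite second moment.
arXiv:2112.11861.

\item El-Shaarawi, A.H. (1985). Some goodness-of-fit methods for the Poisson
plus added zeros distribution. \emph{Appl. Environ. Microbiol.} 49, 1304--1306.

\item Irwin, J.O. (1937). The frequency distribution of the difference between
two independent variates following the same Poisson distribution.
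\emph{J. Roy. Statist. Soc.} 100, 415--416.

\item Ramasubban, T.A. (1958). The mean difference and the mean deviation of
some discontinuous distributions. \emph{Biometrika} 45, 549--556.

\item Rao, C.R. and Chakravarti, I.M. (1956). Some small sample tests of
significance for a Poisson distribution. \emph{Biometrics} 12, 264--282.

\item van den Broek, J. (1995). A score test for zero inflation in a Poisson
distribution. \emph{Biometrics} 51, 738--743.

\end{list}

\end{document}
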